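\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}

\title{The Optimal Revenue Guarantee from Reimbursement\\
in Fine Clock Auctions with Diffuse Private Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an ascending auction run on a blockchain, a bidder may pay a fee in every
round that she stays. We determine how much net revenue a seller can guarantee
by reimbursing these fees without knowing the distribution of values or which
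equilibrium will be played. Bidders have private values on a uniform price
grid, each stay costs a fraction $\gamma\le1/2$ of the price increment, and
the increment tends to zero. The prior may be asymmetric and correlated, but it
must be \emph{diffuse}: within a fixed factor of uniform on a box whose largest
lower endpoint is shared by two bidders. For every fixed number $n\ge2$ of
bidders, the optimal guarantee is exactly $1-2\gamma$ times the expected
second-highest value. Reimbursing nothing guarantees nothing. Reimbursing
everything, or preserving sincere bidding in any other way, guarantees a
fraction at most $1-n\gamma$. An optimal rule refunds all but a vanishing
co-payment, which drops further once two bidders remain. We prove that, in every
perfect Bayesian equilibrium under this rule, the allocation and price converge
to those of the second-price auction, while the expected fraction of the clock
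spent with three or more active bidders tends to zero. In the limit, the seller
obtains the competition of $n$ bidders and pays the fees of two.
\end{abstract}

\medskip\noindent\textbf{Keywords:} clock auctions; transaction fees; bidder
reimbursement; revenue guarantees; war of attrition.

\section{Introduction}

When it is costly to stay in an ascending auction, a bidder who expects to lose
has a reason to leave at once. The seller needs such bidders, because a loser
sets the price. Nelson, Stanick, Lock, and Marmolejo-Coss\'{\i}o~\cite{NSLM}
propose that the seller commit to reimbursing the cost of staying. They find
the cheapest rule that preserves a given equilibrium, and the most profitable
schedule in a two-bidder example with four decision rounds.

Both calculations require the seller to know the prior, and both evaluate a
rule at a specified equilibrium. These requirements matter. An auction with
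costly stays contains a war of attrition, so a rule that earns well in one
equilibrium may sell the object at the opening price in another. A smart
contract, moreover, is usually written before anyone knows who will bid. This
leads to our question:
\begin{quote}
\emph{How much revenue can reimbursement secure when the seller knows neither
the prior nor the equilibrium, and which rule secures it?}
\end{quote}

The obvious rules fail in opposite ways. If bidders bear a fixed share of the
cost, competition can collapse. If they bear none of it, then even under
sincere bidding the seller pays every loser to follow the clock up to her
value. With many bidders, this bill can exceed the sale price. We show that a
vanishing \emph{co-payment}, the part of the cost left with the bidder, avoids
both failures.

\subsection{Our results}

We use the auction of~\cite{NSLM} with private values on the price grid. The
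increment is $\Delta$, and a stay costs $\gamma\Delta$, where
$0<\gamma\le1/2$. Priors are diffuse in the sense of
Definition~\ref{def:diffuse}, which allows asymmetry and correlation. A rule's
\emph{guarantee} is the fraction of the expected second-highest value that it
earns, net of reimbursements, at the worst prior and the worst perfect Bayesian
equilibrium. We take $\Delta\to0$ with the number of bidders and the
diffuseness parameter fixed.

\paragraph{An optimal rule.}
Our rule leaves a co-payment of $\Delta^{17/14}$ per stay while three or more
bidders are active, and $\Delta$ times that amount when two are active. It uses
neither the prior nor the bidders' identities. Theorem~\ref{thm:main} shows
that its guarantee is $1-2\gamma$ for every $n\ge2$.

\paragraph{Sorting in every equilibrium.}
The main step is to show that, in every equilibrium under this rule, the field
shrinks to two bidders within a vanishing fraction of the clock, in
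expectation. Nevertheless, with probability tending to one, the highest-value
bidder wins and pays approximately the second-highest value. We do not solve
for equilibria or assume that they are symmetric or monotone. The conclusions
also hold for sufficiently accurate approximate equilibria in which nobody
stays at or above her value.

\paragraph{Matching upper bounds.}
No rule guarantees more than $1-2\gamma$, even if it depends on the prior, the
bidders' identities, and the whole public history (Theorem~\ref{thm:known}).
With two bidders, the same bound applies to a seller who does not know the
prior but may choose among the equilibria without overbidding
(Theorem~\ref{thm:selected}). No reimbursement and last-round reimbursement
have no positive guarantee. Rules that preserve sincere bidding guarantee at
most $1-n\gamma$ (Proposition~\ref{prop:benchmarks}).

\subsection{Related work}

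The closest work is~\cite{NSLM}. We take from it the auction, the class of
reimbursement rules, the notion of preservation, and the scaling of costs with
the increment. Gal, Landsberger, and Nemirovski~\cite{GLN} study reimbursement
of a one-time cost of preparing a bid. Hirshleifer and Png~\cite{HP} and Daniel
and Hirshleifer~\cite{DH} show how bidding costs lead weaker bidders to quit
early. Our upper bounds use this effect.

Bulow and Klemperer~\cite{BK} identified \emph{instant sorting} in the
generalized war of attrition. As the cost borne after exit vanishes, the field
shrinks immediately to one more player than there are prizes. Their result
concerns the symmetric equilibrium of a continuous-time game with independent,
identically distributed values. The idea that a flow cost removes surplus
competitors is theirs. We show that a seller can induce such sorting in all
equilibria of a discrete auction, for asymmetric and correlated diffuse priors.

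Asymmetric wars of attrition are usually analyzed by selecting an equilibrium
through a perturbation, such as types who never
concede~\cite{FT,Myatt}. Li~\cite{Li} obtains uniqueness in this way for many
asymmetric players with independent values, in a game that ends at the first
concession. Our game continues after an exit, and we bound the outcomes of all
its equilibria without proving uniqueness.

Our price estimate combines two familiar arguments. One is the deviation to
sincere bidding against rivals who do not overbid, as in price-of-anarchy
analyses~\cite{CKS}. The other is that efficiency on a connected domain
determines payments~\cite{Holmstrom}. Revenue guarantees across equilibria
also appear in informationally robust auction design~\cite{BBM}.

\subsection{Organization}

Section~\ref{sec:model} sets out the model. Section~\ref{sec:limits} proves the
upper bounds and evaluates the benchmark rules. Section~\ref{sec:rule} presents
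the optimal rule and proves its guarantee. Section~\ref{sec:discussion}
discusses the scope of the results.

\section{Model}
\label{sec:model}

\subsection{The auction}

There are $n\ge2$ bidders and one object. Let $T\ge2$ and $\Delta=1/T$. The
price in round $t\in\{0,\ldots,T\}$ is $p_t=t\Delta$. All bidders start active.
In each decision round $t<T$, they simultaneously stay or exit, and exit is
permanent. A sole stayer wins at $p_t$. If nobody stays, a uniformly drawn
active bidder wins at $p_t$. Otherwise the stayers are active in round $t+1$.
In round $T$, the \emph{cap}, a uniformly drawn active bidder wins at price
one.

A public history $h$ lists the active sets so far, and $p(h)$ is its current
price. A decision round is a \emph{duel} if two bidders are active and
\emph{crowded} if more are. The \emph{last round} is the round in which the
object is sold.

\subsection{Values and payments}

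Bidder $i$ privately knows her value $v_i\in\{0,\Delta,\ldots,1\}$. The profile
$v$ is drawn from a prior $\mu$ that is common knowledge among the bidders. We
write $v_{(2)}$ for the second-highest value. Intervals of values always mean
their grid points.

\begin{definition}[Diffuse prior]
\label{def:diffuse}
For $\Lambda\ge1$, a prior $\mu$ is \emph{$\Lambda$-diffuse} if
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item its support is a box $\prod_i[\ell_i,u_i]$ with endpoints on the grid
and $u_i-\ell_i\ge1/\Lambda$;
\item $\mu(v)\le\Lambda\mu(v')$ for all $v,v'$ in the box;
\item at least two bidders attain $\max_i\ell_i$.
\end{enumerate}
\end{definition}

For example, take any joint density on $[0,1]^n$ that lies between two positive
constants, evaluate it on the grid, and normalize. The resulting priors are
$\Lambda$-diffuse with $\Lambda$ independent of $T$.

Each stay costs $c=\gamma\Delta$, where $0<\gamma\le1/2$. A
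\emph{reimbursement rule} promises bidder $i$ an amount $r_i(h)\in[0,c]$ for
staying at $h$. Her co-payment is $k_i(h)=c-r_i(h)$. Let $P$ be the sale price
and $X_i$ the indicator that $i$ wins. Her \emph{gross payoff} is
$X_i(v_i-P)$, and her utility is her gross payoff less her co-payments. The
seller's net revenue $\Pi$ is $P$ less all reimbursements.

\subsection{Equilibrium and the seller's guarantee}

As in~\cite{NSLM}, a perfect Bayesian equilibrium (PBE) requires optimal
continuation play at every observation $(h,v_i)$, with beliefs given by Bayes'
rule at observations of positive probability. The game is finite, so a PBE
exists~\cite{KW}. The \emph{utility loss} of a strategy profile is the most
that any bidder can gain ex ante by changing her strategy. It is zero in a PBE.

\begin{definition}[Guarantee]
Fix $n$ and $\gamma$, and choose a rule for each sufficiently large $T$. The
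\emph{guarantee} of this choice is
\[
\inf_{\Lambda\ge1}\ \liminf_{T\to\infty}\
\inf_{\mu\ \Lambda\text{-diffuse}}\ \inf_{\text{PBE}}\
\frac{\E[\Pi]}{\E[v_{(2)}]}.
\]
\end{definition}

A bidder is \emph{sincere} if she stays exactly when the price is below her
value. A profile has \emph{no overbidding} if each bidder exits at every
observation with $p(h)\ge v_i$, on or off the path of play.

\begin{lemma}[Overbidding]
\label{lem:over}
If $p(h)\ge v_i$, exit is optimal for bidder $i$ under any beliefs and rival
strategies, and it is uniquely optimal if $k_i(h)>0$. Under a profile with no
overbidding, every active bidder's value is at least the current price. In
particular, gross payoffs are nonnegative and $P\le v_{(2)}$.
\end{lemma}

\begin{proof}
If all rivals exit at $h$, staying yields all of the nonpositive surplus
$v_i-p(h)$, and exit yields only a share of it. Otherwise exit yields zero and
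staying yields at most zero. Staying also costs $k_i(h)$. For the remaining
claims, a bidder active at $p_t>0$ stayed at $p_{t-1}$, so her value exceeds
$p_{t-1}$ and is at least $p_t$. At least two bidders are active in the last
round.
\end{proof}

\section{Limits on what reimbursement can guarantee}
\label{sec:limits}

\subsection{A seller who knows the prior}

The clock advances only when two bidders stay. If the seller finances both, a
fraction $2\gamma$ of the price is spent on fees. The next theorem gives a
prior under which the only alternative is to risk an immediate concession.

\begin{theorem}[Upper bound with a known prior]
\label{thm:known}
Let $\alpha\in(0,1/4]$ be a multiple of $\Delta$. Let values be independent,
uniform on $[1-\alpha,1]$ for bidders $1$ and $2$, and uniform on $[0,\alpha]$
for all others. This prior is $(1/\alpha)$-diffuse. Under every reimbursement
rule there is a PBE with no overbidding in which
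\[
\E[\Pi]\le(1-2\gamma+8\alpha)\,\E[v_{(2)}].
\]
\end{theorem}

\begin{proof}
Put $\ell=1-\alpha$. Call $h$ an \emph{entry history} if $p(h)\le2\alpha$ and
$h$ is the first history on its path with active set $\{1,2\}$. Let $K_i(h)$ be
bidder $i$'s total co-payment for staying in the ensuing duel at the prices
$p(h),\ldots,\ell-\Delta$. Call $h$ \emph{costly} if $K_i(h)\ge\alpha$ for some
$i\in\{1,2\}$.

\paragraph{Play after a costly entry history.}
Fix such an $i$, and let $j$ be the other bidder. Bidder $j$ is sincere from
$h$ onward, and every type of $i$ exits at $h$. This exit is optimal under any
beliefs: to win, $i$ would have to pay $K_i(h)\ge\alpha$ and a price of at
least $\ell$.

Later histories in this duel are off the path. At a later price $p$, let $i$
believe that $v_j$ is uniform on $[\max\{\ell,p\},1]$. These beliefs follow one
another by Bayes' rule, so backward induction gives $i$ a strategy that is
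optimal at all of them. Break ties in favor of exit. Then $i$ never overbids,
and her type $\ell$ exits everywhere. Let $j$ believe after $h$ that
$v_i=\ell$.

At $h$ and at every later history, $j$ therefore expects $i$ to exit
immediately. When $v_j>p$, her gain from staying is at least
$(v_j-p)/2-c\ge\Delta/2-c\ge0$. When $v_j\le p$, Lemma~\ref{lem:over} applies.
Thus sincere play is optimal for $j$.

\paragraph{Play elsewhere.}
Form an auxiliary game by ending play at each costly entry history with the
payoffs just described, and by adding a positive penalty to every stay at or
above the bidder's value. This finite game has perfect recall, so it has a
sequential equilibrium~\cite{KW}. By the argument of Lemma~\ref{lem:over}, that
equilibrium has no overbidding.

Attach the continuations above and remove the penalty. No bidder can improve on
her assigned payoff after a costly entry history. By Lemma~\ref{lem:over}, any
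deviation that overbids is weakly inferior to one that does not, and the
penalty never applied to the latter. We thus obtain a PBE of the auction.

\paragraph{Revenue.}
If $P\le2\alpha$, then $\Pi\le2\alpha$. Otherwise play passes through an entry
history $h$ that is not costly, because bidders $3,\ldots,n$ exit by price
$\alpha$. Bidders $1$ and $2$ then stay at every price below $P$. Each bears
co-payments of at most $\alpha$ before $h$, at most $\alpha$ between $h$ and
price $\ell$, and at most $\alpha$ afterward. Reimbursements are therefore at
least $2\gamma P-6\alpha$. In both cases
$\Pi\le(1-2\gamma)v_{(2)}+6\alpha$. Since $v_{(2)}\ge3/4$, the bound follows.
\end{proof}

\subsection{Benchmarks}

Sincere bidding is an equilibrium when stays are free. Following~\cite{NSLM}, a
rule \emph{preserves} this equilibrium if it remains one under the rule's
co-payments. Full reimbursement and the least-cost preserving rule are both of
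this kind.

\begin{proposition}[Benchmark rules]
\label{prop:benchmarks}
Rules that reimburse at most a fixed fraction $\rho<1$ of the cost in all
rounds before $T-1$ have guarantee at most zero. Rules that preserve sincere
bidding, even if chosen with knowledge of the prior, have guarantee at most
$1-n\gamma$.
\end{proposition}

\begin{proof}
For the first claim, use the preceding construction. Every entry history is
costly once $(1-\rho)\gamma(1-3\alpha)\ge\alpha$. Then $\Pi\le2\alpha$, while
$v_{(2)}\ge3/4$.

For the second, let all values be independent and uniform on $[1-\alpha,1]$. A
sincere bidder with value $1-\alpha$ has gross payoff zero, so she can bear no
co-payment on the path below that price. This is the zero-margin argument
of~\cite{NSLM}. All $n$ bidders stay at those prices, so the seller pays at
least $n\gamma(1-\alpha)$. In both cases, let $\alpha$ tend to zero after $T$
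tends to infinity.
\end{proof}

\subsection{A seller who selects the equilibrium}

With two bidders, the constant $1-2\gamma$ does not depend on pessimism about
equilibrium selection. Ignorance of the prior is enough.

\begin{theorem}[Upper bound at every equilibrium]
\label{thm:selected}
Let $n=2$ and $\Delta\le\varepsilon\le1/40$. For every reimbursement rule there
is a $(9/\varepsilon^3)$-diffuse prior with independent values under which
every PBE with no overbidding satisfies
$\E[\Pi]\le(1-2\gamma+20\varepsilon)\,\E[v_{(2)}]$.
\end{theorem}

\begin{proof}
Let $a$ be the smallest grid price that is at least $\varepsilon$, and let
$K_i$ be bidder $i$'s total co-payment for staying at all prices below $a$.

If $K_1,K_2\le\varepsilon^2$, take both values uniform on $[0,a]$. Then
$\Pi\le(1-2\gamma)v_{(2)}+2\varepsilon^2$ and
$\E[v_{(2)}]\ge a/4\ge\varepsilon/4$, which gives the bound.

Otherwise, say $K_2>\varepsilon^2$. Take $v_2$ uniform on $[0,1/4]$. Draw $v_1$
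uniformly from $[7/8,1]$ with probability $1-\varepsilon^3$, and uniformly from
$[0,1]$ otherwise. When $v_1\ge7/8$, sincere continuation gives bidder $1$ at
least $v_1-1/4-\gamma(1/4+\Delta)>v_1/2$ at every history on the path. Exit
gives at most $v_1/2$, so she never exits.

Bidder $2$ therefore wins with probability at most $\varepsilon^3$. Her
expected utility is nonnegative, so $K_2\Prb(P\ge a)\le\varepsilon^3$. It
follows that $\E[\Pi]\le\E[P]\le2\varepsilon$, whereas
$\E[v_{(2)}]\ge(1-\varepsilon^3)(1/8-\Delta/2)\ge1/10$. Both priors are
$(9/\varepsilon^3)$-diffuse.
\end{proof}

\section{Reimbursement with a vanishing co-payment}
\label{sec:rule}

\subsection{The two-rate rule}

Put $\theta=\Delta^{1/14}$ and $\kappa=\theta^3\Delta$. The \emph{two-rate
rule} sets
\begin{equation}
k_i(h)=
\begin{cases}
\kappa,&\text{if $h$ is crowded},\\
\kappa\Delta,&\text{if $h$ is a duel}.
\end{cases}
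\label{eq:rule}
\end{equation}
It is feasible whenever $\theta^3\le\gamma$. A bidder's co-payments total at
most $\theta^3$ over the whole auction, and at most $\kappa$ over an entire
duel. Let $N_3$ be the number of crowded rounds played.

\begin{theorem}[Second-price outcomes for the fees of two bidders]
\label{thm:main}
For each $n\ge2$ and $\Lambda\ge1$ there is a constant $C=C(n,\Lambda)$ with
the following property. Suppose $\theta^3\le\gamma\le1/2$ and the prior is
$\Lambda$-diffuse. Then, in every PBE under the two-rate rule,
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item with probability at least $1-C\theta$, the highest-value bidder wins and
$v_{(2)}-3\theta\le P\le v_{(2)}$;
\item $\E[N_3]\le C\theta T$;
\item $\bigl|\E[\Pi]-(1-2\gamma)\E[v_{(2)}]\bigr|\le C\theta$.
\end{enumerate}
The same conclusions hold for every profile with no overbidding whose utility
loss is at most $\Delta^3$.
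\end{theorem}

\begin{corollary}[Optimal guarantee]
For every $n\ge2$ and $\gamma\in(0,1/2]$, the largest guarantee over diffuse
private-value priors is $1-2\gamma$, and the two-rate rule attains it.
\end{corollary}

\begin{proof}
Under a $\Lambda$-diffuse prior, bidders $1$ and $2$ are both in the upper
halves of their intervals with probability at least $1/(4\Lambda)$. Hence
$\E[v_{(2)}]\ge1/(8\Lambda^2)$, and Theorem~\ref{thm:main}(iii) gives the
guarantee. Theorem~\ref{thm:known}, with $\alpha$ arbitrarily small, shows that
no rule does better.
\end{proof}

\paragraph{Why the rule works.}
Three features of~\eqref{eq:rule} matter.
\begin{enumerate}[leftmargin=*,itemsep=3pt]
\item Co-payments are positive, so nobody can credibly threaten to overbid.
Their total is small, so a bidder gives up almost nothing by bidding sincerely.
Together these facts determine the allocation and the price.
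\item An entire duel costs no more than one crowded round. A bidder who is
about to lose to a much weaker rival would therefore do better to challenge
her.
\item It follows that a bidder at the bottom of a crowded field needs two
events in order to win. One rival must exit while she is waiting, and a
\emph{different} rival must be about as weak as she is. The second event is
unlikely, so she pays to wait only if exits are frequent. If she does not wait,
her own exit thins the field.
\end{enumerate}

\subsection{Proof of the revenue guarantee}

We first determine the price. We then set aside a small set of histories, show
that the winner rarely defeats a much stronger bidder in the last round, and
derive a lower bound on the exit rate in a crowded field. The final step counts
the stays.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:over}, every PBE under~\eqref{eq:rule} has no overbidding. It
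therefore suffices to consider a profile with no overbidding and utility loss
at most $\Delta^3$.

Let each bidder randomize once, after learning her value, by drawing a
\emph{plan} that specifies her action at every history. Write $\tau_i$ for her
value together with her plan. Let $\Prb$ be the resulting law of values, plans,
and lotteries. Let $\Q$ be the law obtained from the same strategies when $\mu$
is replaced by the uniform distribution on its support. The profile need not be
an equilibrium under $\Q$, and we use incentives only under $\Prb$.

Under $\Q$ the $\tau_i$ are independent, and each possible value of $v_i$ has
probability between $\Delta/2$ and $\Lambda\Delta$. The likelihood ratio of
$\Prb$ to $\Q$ varies by a factor of at most $\Lambda$. Thus, for every event
$H$ of positive probability and every random variable $W\ge0$,
\begin{equation}
\Lambda^{-1}\E^{\Q}[W\mid H]\le\E[W\mid H]\le\Lambda\,\E^{\Q}[W\mid H].
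\label{eq:compare}
\end{equation}
A subscript $h$ denotes conditioning on reaching $h$.

\paragraph{Step 1: determine the allocation and the price.}
Let $M_i=\max_{j\ne i}v_j$, and let $\Theta_i$ be the price at which the
auction would end if $i$ always stayed. Both depend only on $\tau_{-i}$. Since
rivals do not overbid, $\Theta_i\le M_i$. Whenever $i$ wins she pays
$\Theta_i$, and sincere bidding would give her gross payoff
$(v_i-\Theta_i)^+$. This deviation costs at most $\theta^3$, so
\[
\E[X_i(v_i-\Theta_i)]\ge\E[(v_i-\Theta_i)^+]-\theta^3-\Delta^3.
\]
Put $Y=\sum_i(1-X_i)(v_i-\Theta_i)^+$. Then $\E[Y]\le2n\theta^3$, and hence
\begin{equation}
\Prb(Y\ge\theta)\le2n\theta^2.
\label{eq:forgone}
\end{equation}

Let $M_i'$ be the second-highest value among $i$'s rivals, with $M_i'=0$ if
$n=2$. Consider the event
\[
B_i=\bigl\{M_i\le u_i\ \text{ and }\
M_i-3\theta\ge\max\{\Theta_i,\ell_i,M_i'\}\bigr\},
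\]
which depends only on $\tau_{-i}$. Suppose that $B_i$ holds and
$v_i\in[M_i-2\theta,M_i-\theta]$. Then $v_i-\Theta_i\ge\theta$. Her strongest
rival $j$ also has $v_j-\Theta_j\ge v_j-M_j\ge\theta$. One of them loses, so
$Y\ge\theta$.

On $B_i$, this interval lies in $[\ell_i,u_i]$ and contains at least
$\theta/(2\Delta)$ grid points, so its $\Q$-probability is at least $\theta/4$.
Independence, \eqref{eq:compare}, and \eqref{eq:forgone} give
$\Q(B_i)\le8n\Lambda\theta$.

Let $B_0$ be the event that two values are within $3\theta$ of each other, or
that $v_j<\ell_j+3\theta$ for some $j$. An interval of length $x$ has
$\Q$-probability at most $\Lambda(x+\Delta)$, so
$\Q(B_0)\le4n^2\Lambda\theta$.

Now suppose that $Y<\theta$ and none of $B_0,\ldots,B_n$ occurs. Let $i$ have
the highest value. Since $v_i-\Theta_i\ge v_i-M_i>3\theta$, she wins. We have
$M_i\le u_i$. By Definition~\ref{def:diffuse}(iii), some rival $j$ has
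$\ell_j\ge\ell_i$. As $B_0$ fails, it follows that
$M_i-3\theta\ge\max\{\ell_i,M_i'\}$. The failure of $B_i$ then forces
$P=\Theta_i>v_{(2)}-3\theta$. The excluded events have total
$\Prb$-probability at most $13n^2\Lambda^2\theta$. With
Lemma~\ref{lem:over}, this proves~(i).

\paragraph{Step 2: set aside exceptional histories.}
A history $h$ is reached exactly when each bidder's plan takes the actions that
$h$ records for her. This is a separate condition on each $\tau_i$, so the
$\tau_i$ remain independent under $\Q_h$. Let $q_i(h)$ be the $\Q$-probability
of bidder $i$'s condition.

Fix $\tau_{-i}$. While $i$ is active, play follows the single path generated
when she always stays. The first history on this path with $q_i<\theta$, if
there is one, is reached with conditional $\Q$-probability less than $\theta$.
Consequently,
\begin{equation}
\Q\bigl(\text{play reaches an $h$ with $q_i(h)<\theta$ for some active $i$}\bigr)
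\le n\theta.
\label{eq:rare}
\end{equation}

For a decision history $h$ of positive probability, let $g_i(h)$ be the most
that $i$ can gain, in expectation under $\Prb_h$, by changing her play from $h$
onward as a function of $\tau_i$. Put $g(h)=\sum_i g_i(h)$. In a PBE, $g(h)=0$.
In general, a bidder can combine deviations at different histories of the same
round, so the sum of $\Prb(h)g(h)$ over any one round is at most $n\Delta^3$.
Summing over rounds gives
\begin{equation}
\Prb\bigl(\text{play reaches an $h$ with $g(h)>\kappa$}\bigr)
\le Tn\Delta^3/\kappa\le n\theta.
\label{eq:loss}
\end{equation}

Define
\[
w=\theta^5,\qquad
d_0=\lceil64n\Lambda\theta^{-9}\rceil,\qquad
\lambda=\frac{\theta^{13}}{130n\Lambda^3}.
\]
Since $\kappa=\theta^{17}$ and $d_0\le65n\Lambda\theta^{-9}$, these choices
satisfy
\begin{equation}
\lambda d_0\le\frac{\theta^4}{2},\qquad
3n\Lambda^2\theta^4\lambda\le\frac{\kappa}{4\Lambda},\qquad
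\frac{\theta^4d_0}{16\Lambda}\ge\frac{4n}{w}.
\label{eq:constants}
\end{equation}
Call a crowded history $h$ of positive probability \emph{regular} if
$q_i(h)\ge\theta$ for every active $i$, if $g(h)\le\kappa$, and if more than
$d_0$ decision rounds remain, counting the current one.

\paragraph{Step 3: bound the probability of an upset.}
An \emph{upset} occurs if some bidder active in the last round has a value that
exceeds the winner's by more than $w$. No upset occurs at the cap, where all
active bidders have value one. We claim that, for every regular $h$,
\begin{equation}
\Prb_h(\text{upset})\le3n\kappa/w.
\label{eq:upset}
\end{equation}

Consider the following deviation by a bidder $j$ active at $h$. She follows her
plan until it tells her to exit at a price below her value, and she stays
instead. If the next round is crowded, she exits then. If it is a duel, she
continues sincerely. Her additional co-payments are at most $2\kappa$.

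Her gross payoff never falls. Her original exit could have won the object only
if all her rivals exited too, and in that case she now wins at the same price.
In all other cases her original gross payoff was zero and her new one is
nonnegative.

Suppose that in the original play $j$ is active in the last round and loses to
a bidder $i$ with $v_j>v_i+w$. Then $j$ exits in that round, at a price
$p\le v_i<v_j$, so the deviation applies. If $i$ also exits, $j$ now wins at
$p$. If $i$ was the sole stayer, the two now enter a duel, which $j$ wins at a
price of at most $v_i$. In both cases her gross payoff rises by more than $w$.
This event therefore has $\Prb_h$-probability at most $(2\kappa+g_j(h))/w$.
Summing over $j$ proves~\eqref{eq:upset}.

\paragraph{Step 4: bound the exit rate from below.}
Fix a regular $h$, and number the remaining decision rounds $1,\ldots,D$, so
that $D>d_0$. In this step, all bidder indices range over those active at $h$.
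Let $e_j$ be the first of these rounds in which $j$'s plan exits, provided that
nobody has exited since $h$. Set $e_j=\infty$ if there is no such round. The
first exit occurs in round $e=\min_je_j$. For a fixed integer $d$, put
$L(d)=\E_h^{\Q}[\min\{e,d\}]$. We claim that
\begin{equation}
\Q_h(e\le d)\ge\lambda L(d)\quad\text{for some }d\in\{1,\ldots,D\}.
\label{eq:rate}
\end{equation}
Suppose not. We will find a set of types and plans that stay at $h$ and lose
too much by doing so.

\emph{The weakest bidders.}
Let $z$ be the smallest grid point such that $\Q_h(v_i\le z)\ge\theta^4$ for
some bidder $i$, and fix that $i$. Every bidder $j$ has
$\Q_h(v_j<z)<\theta^4$. By regularity, each value of $v_j$ has
$\Q_h$-probability at most $\Lambda\Delta/\theta$. Therefore
\begin{equation}
\Q_h(v_j\le z+w)\le\theta^4+\Lambda(w+\Delta)/\theta\le3\Lambda\theta^4.
\label{eq:weak}
\end{equation}
Let $Z=\{v_i\le z,\ e_i>d_0\}$, an event determined by $\tau_i$. The failure
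of~\eqref{eq:rate} at $d_0$ gives
$\Q_h(e\le d_0)<\lambda d_0\le\theta^4/2$. Hence
\begin{equation}
\Q_h(Z)\ge\theta^4/2,\qquad L(d)\ge d_0/2\quad\text{for all }d\ge d_0.
\label{eq:mass}
\end{equation}
Fix a realization of $\tau_i$ in $Z$. It determines the number
$d=\min\{e_i,D\}>d_0$, and it does not affect the law of $\tau_{-i}$ under
$\Q_h$.

\emph{Their costs.}
Put $f=\min_{j\ne i}e_j$. Bidder $i$ stays in at least
$\min\{f,d-1\}\ge\min\{f,d\}/2$ crowded rounds. Since $f\ge e$, her expected
co-payments from $h$ onward, under $\Q_h$ and given $\tau_i$, are at least
$\kappa L(d)/2$.

\emph{Their gains.}
Suppose that $i$ obtains a positive gross payoff and there is no upset. The
auction ends before the cap, so $e\le D$. If $i$ were the only bidder to exit
in round $e$, she would lose. Thus some rival $l$ has $e_l=e\le d$.

Moreover, some rival $j\ne l$ is active in the last round. If round $e$ is the
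last round, this holds because $h$ is crowded. If it is not, $l$ has left
before the last round, in which $i$ still has a rival. As there is no upset,
$v_j\le v_i+w\le z+w$. The event
\[
F=\{\text{there are distinct rivals $j,l$ with $v_j\le z+w$ and $e_l\le d$}\}
\]
therefore occurs. By independence, \eqref{eq:weak}, and the failure
of~\eqref{eq:rate} at $d$,
\[
\Q_h(F\mid\tau_i)
\le\sum_{j\ne i}\Q_h(v_j\le z+w)\,\Q_h\Bigl(\min_{l\ne i,j}e_l\le d\Bigr)
\le3n\Lambda\theta^4\lambda L(d).
\]

\emph{The comparison.}
Let $U$ be bidder $i$'s realized utility, excluding co-payments made before
$h$. On $Z$, her gross payoff is at most $\one_{\text{upset}}+\one_F$. Average
the cost and gain estimates over $\tau_i$, with $d$ now a function of
$\tau_i$, and apply~\eqref{eq:compare} to each separately. Using
\eqref{eq:constants}, \eqref{eq:upset}, and \eqref{eq:mass}, we obtain
\begin{align*}
\E_h[\one_ZU]
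&\le\Prb_h(\text{upset})
+\Bigl(3n\Lambda^2\theta^4\lambda-\frac{\kappa}{2\Lambda}\Bigr)
\E_h^{\Q}[\one_ZL(d)]\\
&\le\frac{3n\kappa}{w}
-\frac{\kappa}{4\Lambda}\cdot\frac{\theta^4}{2}\cdot\frac{d_0}{2}
\ \le\ -\frac{n\kappa}{w}\ <\ -\kappa.
\end{align*}
Exit at $h$ gives a nonnegative continuation payoff. By exiting whenever $Z$
holds, bidder $i$ would thus gain more than $\kappa$. This contradicts
$g(h)\le\kappa$ and proves~\eqref{eq:rate}.

\paragraph{Step 5: count the stays.}
For each regular $h$, choose a horizon $d(h)$ that satisfies~\eqref{eq:rate}.
A \emph{stage} starting at $h$ consists of the next $\min\{e,d(h)\}$ rounds.
Start a stage at the opening if it is regular, and start another after each
stage as long as the current history is regular. Whether a stage starts at $h$
is determined by $h$.

By~\eqref{eq:rate}, the expected length of a stage under $\Q_h$ is at most
$1/\lambda$ times the probability that it contains an exit. At most $n$ stages
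contain an exit. The total expected length of the stages under $\Q$ is
therefore at most $n/\lambda$.

When the stages stop, at most $d_0$ crowded rounds remain, unless one of the
events in~\eqref{eq:rare} and~\eqref{eq:loss} has occurred. Those events have
total $\Q$-probability at most $2n\Lambda\theta$. Since
$\theta^{-13}=\theta T$,
\[
\E[N_3]\le\Lambda\,\E^{\Q}[N_3]
\le\Lambda\Bigl(\frac n\lambda+d_0+2n\Lambda\theta T\Bigr)
\le200n^2\Lambda^4\theta T.
\]
This proves~(ii).

Finally, let $S$ be the total number of stays. Each of the $P/\Delta$ rounds
before the last has at least two stays, and exactly two if it is a duel. The
last round has at most one. Thus $2P/\Delta\le S\le2P/\Delta+nN_3+1$. Total
reimbursements lie between $cS-n\theta^3$ and $cS$, so
\[
|\Pi-(1-2\gamma)P|\le\gamma\Delta(nN_3+1)+n\theta^3.
\]
Taking expectations and using (i) and (ii) proves~(iii), with $C$ a universal
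multiple of $n^3\Lambda^4$.
\end{proof}

\section{Discussion and conclusion}
\label{sec:discussion}

The two-rate rule reproduces the allocation and price of the frictionless
auction in the limit, while giving up its strategies. This distinction accounts
for the difference between $1-2\gamma$ and $1-n\gamma$. Preserving sincere
bidding requires the seller to keep every loser on the clock. Reproducing its
outcome requires only the strongest loser, and a small co-payment lets the
bidders determine who she is.

The guarantee can be close to what a fully informed seller could earn. Let
$\mathrm{OPT}$ be the greatest expected revenue of a Bayesian incentive
compatible, interim individually rational mechanism that always sells and has
no participation costs. In any equilibrium under any rule, the bidders' total
payments are $\Pi+cS$, so $\E[\Pi+cS]\le\mathrm{OPT}$. Since
$cS\ge2\gamma P\ge2\gamma\Pi$, we have $\E[\Pi]\le\mathrm{OPT}/(1+2\gamma)$.
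For diffuse priors with $\mathrm{OPT}-\E[v_{(2)}]\to0$, the worst equilibrium
of our rule therefore earns, in the limit, at least a fraction $1-4\gamma^2$ of
the revenue from the best equilibrium of the best rule.

The guarantee does not extend to the common-value wallet game used
in~\cite{NSLM}, because of its well-known asymmetric
equilibria~\cite{Klemperer}. Let two bidders value the object at $s_1+s_2$,
with independent signals uniform on $[0,1/2]$, and let $T\ge4$ be even. Suppose
bidder $2$ always exits. Bidder $1$ stays at prices below $s_1+1/2$ and
believes that $s_2=1/2$ if the auction continues. This is a PBE with price zero
under every rule. We do not know how much interdependence is compatible with a
positive guarantee.

Our result is asymptotic. The rate $\Delta^{1/14}$ is slow, we have not
optimized it, and it does not certify the rule on clocks of practical size. The
rule also needs the cost of a stay to be measured precisely, which suits
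transaction fees better than costs of attention. Like~\cite{NSLM}, we assume
that stays are recorded on time. Once two bidders remain, a single censored
message ends the auction, so a seller who fears censorship may wish to finance
a third. Finding the optimal guarantee under that risk remains open.

\end{document}
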